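# Variance-Adaptive Minimax Rates for Simulation Optimization of Smooth Objectives with Flat Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simulation optimization on a cube of fixed dimension. The objective is Hölder smooth of order $s$ and lies between power envelopes of orders $\alpha\le\beta$ around an interior minimizer. It need not be convex, and its Hessian may be singular. We determine the minimax budget up to constant factors, uniformly in the noise variance, provided the smoothness and upper-envelope constants are large enough relative to the lower-envelope constant.

The main case is $s>\beta$. There the error first decreases doubly exponentially, and then polynomially with an explicit exponent that always exceeds $1/2$ and can exceed $1$. If the smoothness and the noise level are known, adapting to unknown envelopes in this case costs a logarithmic factor, which cannot be avoided in general. If the smoothness is also unknown, the cost can be polynomial.

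## 1 Introduction

In continuous simulation optimization (CSO), a function is minimized from $n$ noisy observations of its values. When the variance $\sigma^2$ is small, a good algorithm initially behaves as if there were no noise and slows down only later. A variance-adaptive theory should give the best rate in each phase and the budget at which the phases meet.

Du and Hong (2025) studied objectives whose optimality gap is comparable to $\|\mathbf x-\mathbf x^*\|^\alpha$. They gave a lower bound of order $\max\{(\sigma^2/n)^{1/2},e^{-cn}\}$, which nearly matches the algorithm of Bartlett et al. (2019). Du and Hong (2026) allowed the two envelopes to have different orders. Neither paper assumes smoothness away from the minimizer. Singh (2021) gave variance-dependent bounds under global smoothness, but without envelopes.

Many objectives have both kinds of structure, including the quadratic in the motivating experiment of Du and Hong (2025). At a fixed variance, two parts of the combined problem are understood. When many separate regions are nearly optimal, the error is about $n^{-1/(D+2)}$, where $D\ge0$ is a near-optimality dimension (Locatelli and Carpentier, 2018; Wang et al., 2018). When the objective is strongly convex and smooth of order $s\ge2$, the error is of order $n^{-(s-1)/s}$ (Polyak and Tsybakov, 1990; Akhavan et al., 2020).

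Recent work on the second rate keeps the curvature assumption. Zhang et al. (2026) and Loginov et al. (2026) found its sharp dependence on the dimension, and Akhavan et al. (2026) treated the minimization of a strongly convex derivative. Belitser et al. (2012) dispensed with convexity but required a nonsingular Hessian. Without noise, superlinear convergence is classical at nonsingular minima (Brent, 1973), and higher derivatives give it for uniformly convex functions (Doikov and Nesterov, 2022).

These results leave open the case of a degenerate minimum whose smoothness exceeds its growth order. This paper settles that case for interior minimizers and places it in one theorem with the other cases. The rate cannot be extrapolated from the strongly convex one. For very smooth objectives with quartic growth, it is close to $n^{-2/3}$ under a quadratic upper envelope and close to $n^{-2}$ under a quartic one. In general, the exponent is determined by how many leading coefficients two nonnegative polynomials can share when they have flat zeros at different points.

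## 2 Problem Formulation

We consider $\min_{\mathbf x\in\mathcal X}y(\mathbf x)$ with $\mathcal X=[-1,1]^d$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\|u\|_Q=\sup_Q|u|$. Diameters refer to the maximum norm.

**Assumption 1.** *The minimizer $\mathbf x^*$ is unique and lies in $[-1/2,1/2]^d$.*

**Assumption 2.** *For orders $0<\alpha\le\beta<\infty$ and constants $M,\tilde M>0$,*
$$\tilde M\|\mathbf x-\mathbf x^*\|^\beta\le y(\mathbf x)-y(\mathbf x^*)\le M\|\mathbf x-\mathbf x^*\|^\alpha\quad\text{for all }\mathbf x\in\mathcal X.$$

For $s>0$, put $\ell=\lceil s\rceil-1$. Let $\|y\|_{C^s}$ be the largest of the supremum norms of the partial derivatives of orders $0,\dots,\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

**Assumption 3.** *$\|y\|_{C^s}\le L$.*

Let $\mathcal F=\mathcal F(s,\alpha,\beta)$ be the class defined by Assumptions 1–3.

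**Assumption 4.** *Given the sampled point $\mathbf x$, the noise $\xi=Y(\mathbf x)-y(\mathbf x)$ is independent of the past, and $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

An algorithm chooses each of at most $n$ sampled points, and then its output $\hat{\mathbf x}\in\mathcal X$, as a measurable function of the history and an independent seed. Its error is $\mathbb E[y(\hat{\mathbf x})-y(\mathbf x^*)]$. The *minimax budget* $N(\varepsilon,\sigma)$ is the least $n$ for which some algorithm has error at most $\varepsilon$ on every problem satisfying Assumptions 1–4. We count observations only and make no claim about computing time.

Unless stated otherwise, the algorithm knows $\sigma$ and the parameters of the class. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $d,s,\alpha,\beta,L,M,\tilde M$, but not on $\varepsilon$, $n$ or $\sigma$.

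## 3 Main Results

Put $m=\max\{\alpha,s\}$ and $k=2\lceil\alpha/2\rceil$.

Suppose that $s>\beta$, and restrict $y-y(\mathbf x^*)$ to a line through $\mathbf x^*$. The lower envelope forces its Taylor polynomial to have a nonzero term of degree at most $\beta$. The lowest such degree is even, because the function is nonnegative, and is at least $\alpha$. Hence $\mathcal F$ is empty unless $k\le\beta$, and
$$\text{all derivatives of }y\text{ of orders }1,\dots,k-1\text{ vanish at }\mathbf x^*.\tag{1}$$
For $k\le\beta<s$, define
$$(p,q)=\begin{cases}\big(2\lfloor\beta/2\rfloor,\ 2k-1-2\lfloor\beta/2\rfloor\big),&\beta<2k,\\ (\beta,\ 1),&\beta\ge2k,\end{cases}\qquad \rho=\frac{p(s-q)}{2s(p-q)}.\tag{2}$$
Then $q$ is odd, $1\le q<k\le p\le\beta$, and $1/2<\rho<s/2$.

**Theorem 1.** *There is $\kappa_0=\kappa_0(d,s,\alpha,\beta)$ such that the following holds whenever $\min\{M,L\}\ge\kappa_0\tilde M$. For all $\sigma\ge0$ and $0<\varepsilon\le c$:*

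*(i) If $m<\beta$, then $N(\varepsilon,\sigma)\asymp\varepsilon^{-D}+\sigma^2\varepsilon^{-D-2}$, where $D=d(1/m-1/\beta)$.*

*(ii) If $m=\beta$, then $N(\varepsilon,\sigma)\asymp\log(1/\varepsilon)+\sigma^2\varepsilon^{-2}$.*

*(iii) If $k\le\beta<s$, then $N(\varepsilon,\sigma)\asymp\log\log(1/\varepsilon)+\sigma^2\varepsilon^{-1/\rho}$.*

*The upper bounds hold for all $L,M,\tilde M$. The lower bounds hold already for $\mathcal N(0,\sigma^2)$ noise.*

The three cases cover every choice of orders for which $\mathcal F$ can be nonempty. The exponents in (i) and (ii) are familiar from the work cited above. We include these cases to give the whole picture without logarithmic gaps.

In case (iii), the optimal error is $\exp(-e^{\Theta(n)})$ at first and of order $(\sigma^2/n)^\rho$ afterwards. Some values of $\rho$ follow.

| $(\alpha,\beta)$ | $(p,q)$ | $\rho$ | Limit as $s\to\infty$ |
|---|---|---|---|
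| $(2,2)$ | $(2,1)$ | $(s-1)/s$ | $1$ |
| $(2,4)$ | $(4,1)$ | $2(s-1)/(3s)$ | $2/3$ |
| $(4,4)$ | $(4,3)$ | $2(s-3)/s$ | $2$ |
| $(4,6)$ | $(6,1)$ | $3(s-1)/(5s)$ | $3/5$ |
| $(6,8)$ | $(8,3)$ | $4(s-3)/(5s)$ | $4/5$ |

The first row is the rate of Polyak and Tsybakov (1990). For fixed $\alpha$ and $s$, the exponent is a step function of $\beta$ up to $2k$ and decreases continuously from there. The change occurs when a polynomial of degree at most $\beta$ can have two wells of order $k$.

On the diagonal $\alpha=\beta$, the bound of Du and Hong (2025) has the correct order exactly when $s\le\alpha$. Any further smoothness improves both of its terms. It also forces $\alpha$ to be even, and gives $\rho=\alpha(s-\alpha+1)/(2s)$. For $d=1$, this value agrees with what the rate of Akhavan et al. (2026) suggests when applied to $y^{(\alpha-2)}$.

Case (iii) is broad. By the Łojasiewicz inequality, every function that is analytic near $\mathcal X$ and satisfies Assumption 1 belongs to such a class. The envelopes are rarely known in practice, so we next remove that knowledge.

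**Theorem 2.** *There is an algorithm that uses only $d,s,L,\sigma,n$ and has the following property. On every class with $k\le\beta<s$, and for all $\sigma\ge0$ and $n\ge C(1+\sigma^2)$, its error is at most*
$$C\max\Big\{\Big(\frac{\sigma^2}{n}\log\frac{n}{\sigma^2}\Big)^{\rho},\ \exp(-e^{cn})\Big\}.$$
*The first term is read as zero when $\sigma=0$.*

**Theorem 3.** *Fix $\sigma>0$ and $4<s'\le s$, let $\min\{M,L\}/\tilde M$ be large enough, and put $\rho_0=2(s'-1)/(3s')$. Suppose that a sequence of algorithms has worst-case error $O(n^{-\rho_0-a})$ on $\mathcal F(s',4,4)$ for some $a>0$. Then its worst-case error on $\mathcal F(s,2,4)$ is $\Omega((\log n/n)^{\rho_0})$.*

An algorithm that is optimal up to logarithms on $\mathcal F(s',4,4)$ satisfies this hypothesis. Taking $s=s'$ shows that the logarithm in Theorem 2 cannot be removed. Taking $s>s'$ shows that the same algorithm loses a power of $n$ on $\mathcal F(s,2,4)$.

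The upper bound in case (iii) rests on three lemmas. The first controls a local polynomial fit. The second, which is the central step, compares two flat functions that nearly agree on a small cube. The third finds that cube quickly. The lower bound uses an explicit pair of functions for which the second lemma is sharp. Matching the bounds through such a modulus of continuity follows an idea of Donoho and Liu (1991).

In summary, the comparison of $m$ with $\beta$ decides how long a noisy problem resembles a noiseless one. As $\sigma\to0$, the two terms in Theorem 1 balance at budgets of order $\sigma^{-D}$, $\log(1/\sigma)$ and $\log\log(1/\sigma)$, respectively.

## 4 Proofs of the Upper Bounds

### 4.1 Three lemmas

Let $Q\subset\mathcal X$ be a cube of side $h$. A *fit with $r$ replications* samples each point of a regular tensor grid of $G=(\ell+1)^d$ points in $Q$ exactly $r$ times. It returns the tensor-product interpolant $\hat y_Q$ of the sample means. Let $Z_Q$ be the largest absolute error of these means.

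**Lemma 1.** *There is $C_1=C_1(d,s,L)\ge1$ such that, conditionally on the past,*
$$\|\hat y_Q-y\|_Q\le C_1(h^s+Z_Q),\qquad \mathbb P(Z_Q>z)\le2Ge^{-rz^2/(2\sigma^2)},$$
*with $Z_Q=0$ when $\sigma=0$. Moreover, if $\|u\|_{C^s}\le2L$, then every derivative of $u$ of order $i\le\ell$ is bounded on $Q$ by $C(h^{-i}\|u\|_Q+h^{s-i})$.*

*Proof.* Interpolation reproduces the Taylor polynomial of degree $\ell$, whose error on $Q$ is at most $Ch^s$. The norm of the interpolation operator depends only on $d$ and $\ell$. This proves the first inequality, and the second is a union bound.

For the last claim, the Taylor polynomial of $u$ is bounded on $Q$ by $\|u\|_Q+Ch^s$. Rescale $Q$ to the unit cube and use the equivalence of norms on polynomials of degree at most $\ell$ to bound its derivatives. The derivatives of order $i$ of the remainder are at most $Ch^{s-i}$. ∎

Call $f$ *$k$-flat* if it satisfies Assumptions 1 and 3 and property (1). Denote its minimizer by $\mathbf x_f$.

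**Lemma 2.** *Let $k\ge2$ be even, with $k\le\beta<s$. Let $f$ and $g$ be $k$-flat, and let $f$ satisfy the lower envelope in Assumption 2. Suppose that a cube $Q\subset\mathcal X$ of side $h$ contains both minimizers, and that $\|f-g\|_Q\le\tau h^s$ with $\tau\ge1$. Then*
$$\Delta:=[f(\mathbf x_g)-f(\mathbf x_f)]+[g(\mathbf x_f)-g(\mathbf x_g)]\le C\tau^{p/(p-q)}h^{2s\rho},$$
*where $C$ depends only on $d,s,L,k,\beta,\tilde M$.*

*Proof.* Since $\Delta\le4L$, we may assume that $h$ is below a small constant. We may also assume that $\delta=\|\mathbf x_g-\mathbf x_f\|$ is positive. Put $\mathbf v=(\mathbf x_g-\mathbf x_f)/\delta$, and for $|t|\le1/2$ define
$$\phi(t)=f(\mathbf x_f+t\mathbf v)-f(\mathbf x_f),\qquad\psi(t)=g(\mathbf x_f+t\mathbf v),\qquad u=\phi-\psi .$$
Let $U=\tau h^{s-q}\delta^q$. By Lemma 1 and $\delta\le h$,
$$\delta^i|u^{(i)}(t)|\le CU\qquad(0\le t\le\delta,\ q\le i\le k).\tag{3}$$
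It suffices to prove
$$\delta^p\le CU\qquad\text{and}\qquad\Delta\le CU.\tag{4}$$
Indeed, the first inequality gives $\delta^{p-q}\le C\tau h^{s-q}$, and hence $U\le C(\tau h^{s-q})^{p/(p-q)}$.

If $\beta\ge2k$, then $q=1$ and $\tilde M\delta^\beta\le\Delta=u(\delta)-u(0)\le CU$. This is (4).

Now let $\beta<2k$. Let $T(t)=\sum_{j=k}^pa_jt^j$ be the Taylor polynomial of $\phi$ of degree $p$, and put $S=\max_j|a_j|\delta^j$.

*Step 1: a lower bound on $S$.* Since $p$ is even, a Taylor term of degree $p+1$ cancels from $\phi(t)+\phi(-t)$. Therefore
$$2\tilde Mt^\beta\le T(t)+T(-t)+Ct^{\min\{s,p+2\}}\qquad(0<t\le1/2).$$
The last exponent exceeds $\beta$. Taking $t$ to be a small constant gives $\max_j|a_j|\ge c$, so $S\ge c\delta^p$. For $0\le t\le\delta$ and $i\le k$, Taylor's theorem then gives
$$\delta^i|\phi^{(i)}(t)-T^{(i)}(t)|\le C\delta^{\min\{s,p+1\}}\le C\delta^{\min\{s-p,1\}}S.\tag{5}$$

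*Step 2: counting zeros.* Suppose that $P\in\operatorname{span}\{t^k,\dots,t^p\}$ satisfies $P^{(i)}(1)=0$ for $q\le i<k$. Then $P^{(q)}$ vanishes to order at least $k-q$ at both $0$ and $1$. By (2), its degree is at most $p-q=2(k-q)-1$. Thus $P^{(q)}=0$, and so $P=0$.

It follows that $\max_{q\le i<k}|P^{(i)}(1)|$ is a norm on this space. Applying the equivalence of norms to $P(t)=T(\delta t)$ yields
$$S\le C\max_{q\le i<k}\delta^i|T^{(i)}(\delta)|.$$

*Step 3: using the flatness of $g$.* For $q\le i<k$ we have $\psi^{(i)}(\delta)=0$, so $\phi^{(i)}(\delta)=u^{(i)}(\delta)$. By (3), (5) and Step 2, $S\le CU+S/2$ when $h$ is small enough. Hence $c\delta^p\le S\le CU$.

By (5) and then (3), both $\delta^k|\phi^{(k)}|$ and $\delta^k|\psi^{(k)}|$ are at most $CU$ on $[0,\delta]$. Expanding $\phi$ at $0$ and $\psi$ at $\delta$ gives $\Delta\le CU$. This proves (4). ∎

The following *localization procedure* has a smallest side $h_\circ$ and a confidence parameter $\Lambda$. It does not use the envelopes. Start from $A_0=\mathcal X$ and $h_0=2$. Step $j=0,1,\dots$ is as follows.

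1. If $\operatorname{diam}A_j\le h_j$, cover $A_j$ by one cube of side $h_j$ in $\mathcal X$. Otherwise cover $\mathcal X$ by $\lceil2/h_j\rceil^d$ such cubes.
2. Fit each cube with $1+\lfloor2\Lambda\sigma^2h_j^{-2s}\rfloor$ replications. Let $\hat y(\mathbf x)$ be the fitted value from the first cube that contains $\mathbf x$.
3. Put $A_{j+1}=\{\mathbf x\in A_j:\hat y(\mathbf x)\le\inf_{A_j}\hat y+5C_1h_j^s\}$.
4. Stop if $h_j=h_\circ$. Otherwise put $h_{j+1}=\max\{h_\circ,\min\{h_j/2,\operatorname{diam}A_{j+1}\}\}$.

**Lemma 3.** *Let $y\in\mathcal F$ with $s>\beta$, and put $\gamma=(1+s/\beta)/2$. There is a constant $h_*\in(0,1/16]$ such that, for $0<h_\circ\le h_*$, the following hold with probability at least $1-Ce^{-\Lambda}\log\log(1/h_\circ)$.*

*(a) Every $A_j$ contains a neighborhood of $\mathbf x^*$, and every fit at step $j$ has error at most $2C_1h_j^s$.*

*(b) If $h_j\le h_*$, then step $j$ uses one cube and $\operatorname{diam}A_{j+1}\le h_j^\gamma$. There are at most $C\log\log(1/h_\circ)$ steps.*

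*(c) The first $t$ steps use at most $C(1+\Lambda\sigma^2)+Gt+6G\Lambda\sigma^2h_\circ^{-2s}$ observations.*

*If $\sigma=0$, these statements hold surely. One may then also take $h_\circ=0$, omitting the bound on the number of steps and the terms containing $\sigma$.*

*Proof.* Call a fit at step $j$ good if $Z_Q\le h_j^s$, and suppose that all fits so far are good. Lemma 1 and induction give
$$\{y-y(\mathbf x^*)\le C_1h_j^s\}\subset A_{j+1}\subset\{y-y(\mathbf x^*)\le9C_1h_j^s\}.$$
This proves (a) and gives $\operatorname{diam}A_{j+1}\le Ch_j^{s/\beta}$. Choose $h_*$ so that $Ch^{s/\beta}\le h^\gamma\le h/2$ for all $h\le2h_*$.

If step $j$ uses several cubes, then $\operatorname{diam}A_j>h_j\ge h_{j-1}/2$. This forces $h_{j-1}>2h_*$, and hence $h_j>h_*$. Only $C$ steps have $h_j>h_*$, and afterwards $h_{j+1}\le\max\{h_\circ,h_j^\gamma\}$. This proves (b).

The steps with $h_j>h_*$ cost at most $C(1+\Lambda\sigma^2)$ in total. The sides at least halve except at the last step, so $\sum_jh_j^{-2s}\le3h_\circ^{-2s}$. This proves (c).

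Finally, the first bad fit, if there is one, is among the first $C\log\log(1/h_\circ)$ fits. Each fit is bad with conditional probability at most $2Ge^{-\Lambda}$. ∎

### 4.2 Case (iii) of Theorem 1

Define $h$ by $h^{2s\rho}=\varepsilon$. Run the localization procedure with $h_\circ=h^{1/\gamma}$ and $\Lambda=2\log(1/\varepsilon)$. Abort with an arbitrary output if it exceeds the budget in Lemma 3 or ends with a set of diameter greater than $h$. Since $\gamma>1$, this stage costs at most
$$C\log\log(1/\varepsilon)+C\sigma^2\log(1/\varepsilon)h^{-2s/\gamma}\le C\big(\log\log(1/\varepsilon)+\sigma^2h^{-2s}\big).$$
The failure event of Lemma 3 contributes at most $C\varepsilon$ to the error. Otherwise the final set lies in a cube $Q\subset\mathcal X$ of side $h$ that has $\mathbf x^*$ in its interior.

Fit $Q$ with $1+\lfloor\sigma^2h^{-2s}\rfloor$ fresh replications. Among the functions in $\mathcal F$ with minimizer in $Q$, choose $g$ for which $\|g-\hat y_Q\|_Q$ is within $h^s$ of its infimum, and output $\mathbf x_g$. Searching a fixed countable dense subset of $\mathcal F$ makes this choice measurable. This loses nothing, because functions close to $y$ also have their minimizers in $Q$.

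By Lemma 1, $\|g-y\|_Q\le\tau h^s$ with $\tau=C(1+Z_Q/h^s)$, and each moment of $\tau$ is bounded by a constant. Lemma 2 gives error at most $Ch^{2s\rho}=C\varepsilon$. Since $h^{-2s}=\varepsilon^{-1/\rho}$, replacing $\varepsilon$ by $\varepsilon/C$ proves the upper bound. ∎

### 4.3 Proof of Theorem 2

Put $v=\sigma^2/n$, $\Lambda=s\log(1/v)$ and $h_\circ^{2s}=24G\Lambda v$. If $\sigma=0$, put $\Lambda=h_\circ=0$. Run the localization procedure until it stops or cannot pay for its next step.

Let $n\ge C(1+\sigma^2)$ with $C$ large. Then $h_\circ\le h_*$, and the first and third terms in Lemma 3(c) are each at most $n/4$. The failure probability is at most $Cv^\rho$, since $\rho<s/2$. Outside the failure event, the procedure either stops or completes at least $\lfloor n/(2G)\rfloor$ steps. Its last completed step therefore fits one cube $Q$ around $\mathbf x^*$, with error at most $2C_1h^s$ and side
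$$h\le\max\{h_\circ,\exp(-e^{cn})\}.$$

We now select a class in the spirit of Lepski (1990). For each triple $\theta=(k,\beta,\tilde M)$ allowed in Lemma 2, let $W_\theta=C_\theta h^{2s\rho_\theta}$ be the bound of that lemma for $\tau=5C_1$, with $C_\theta\ge1$. Call $(\theta,g)$ *consistent* if $g$ has the flatness and lower envelope prescribed by $\theta$, $\mathbf x_g\in Q$, and $\|g-\hat y_Q\|_Q\le3C_1h^s$.

Choose a consistent pair $(\theta',g)$ whose bound is at most twice the infimum over consistent pairs, and output $\mathbf x_g$. The infimum is at least $h^{s^2}>0$. As before, it suffices to search a countable dense set of triples $(C_\theta,\rho_\theta,g)$.

The true pair $(\theta,y)$ is consistent, so $W_{\theta'}\le2W_\theta$. Apply Lemma 2 to $y$ and $g$, taking as $f$ the one whose triple has the smaller $k$. Both functions are flat to that order, and the lemma needs only the lower envelope of $f$. Hence
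$$y(\mathbf x_g)-y(\mathbf x^*)\le\max\{W_\theta,W_{\theta'}\}\le2W_\theta\le Ch^{2s\rho}.$$
The bound on $h$ completes the proof. ∎

### 4.4 Cases (i) and (ii) of Theorem 1

We combine a tree search with median elimination (Even-Dar et al., 2006). Put $D=0$ in case (ii). The algorithm is invariant under adding a constant to $y$, so we take $y(\mathbf x^*)=0$ in the analysis.

Suppose that finitely many items have values $w_i$ and scores $v_i$, that $i^*$ minimizes $w_i$, and that we keep the $K$ lowest scores. Then
$$\min_{i\text{ kept}}w_i\le w_{i^*}+|v_{i^*}-w_{i^*}|+\frac1K\sum_i|v_i-w_i|.\tag{6}$$
Indeed, if $i^*$ is dropped, then $v_i\le v_{i^*}$ for each kept item, and we average over those items.

*Cells and scores.* Divide $\mathcal X$ repeatedly into $3^d$ equal cubes. Cells of level $j$ have side $h_j=2\cdot3^{-j}$. Put $e_j=h_j^m$, and let $J$ be the first level with $e_J\le\varepsilon$.

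If $s\ge\alpha$, let $w(Q)=\min_Qy$, let the score be $v_Q=\min_Q\hat y_Q$, and let $\mathbf x_Q$ attain the score. If $s<\alpha$, let $\mathbf x_Q$ be the center of $Q$, let $w(Q)=y(\mathbf x_Q)$, let $v_Q$ be the sample mean there, and let $Z_Q$ be its absolute error.

In both cases every cell has a child whose value $w$ is no larger, and at level $j$
$$|v_Q-w(Q)|\le C(e_j+Z_Q),\qquad y(\mathbf x_Q)\le w(Q)+C(e_j+Z_Q).\tag{7}$$
Fix nested cells $Q_j^*$ containing $\mathbf x^*$. They satisfy $w(Q_j^*)\le Ce_j$.

Call a cell bad if $Z_Q>e_j$. By (7), there is a constant $C_2$ such that $w(Q)\le C_2e_j$ whenever $v_Q\le v_{Q_j^*}$ and neither cell is bad. A cell with $w(Q)\le C_2e_j$ meets the ball of radius $(C_2e_j/\tilde M)^{1/\beta}$ around $\mathbf x^*$. There are therefore at most $C_3e_j^{-D}$ such cells. Put $K_j=2\lceil C_3e_j^{-D}\rceil$.

*Tree search.* Start from $\mathcal X$. At each level $j=1,\dots,J$, score the children of the kept cells with
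$$r_j=1+\lfloor8m(\log3)(J-j+1)\sigma^2/e_j^2\rfloor$$
replications. Keep the $K_j$ lowest scores, or all cells if there are fewer. At most $3^dK_j$ cells are scored, and each is bad with conditional probability at most $C3^{-4m(J-j)}$.

Let $B_j$ be the event that $Q_j^*$ is scored and dropped. On this event, either $Q_j^*$ is bad or at least $K_j/2$ cells are bad. Markov's inequality gives $\mathbb P(B_j)\le C3^{-4m(J-j)}$.

Let $\mu_j$ be the least value of $w$ among the cells kept at level $j$. By (6), (7) and $\mathbb EZ_Q^2\le Ce_j^2$, the selection at level $j$ raises the least value by some $\zeta_j\ge0$ with $\mathbb E\zeta_j^2\le Ce_j^2$. On $B_j$ we have $\mu_J\le Ce_j+\sum_{i\ge j}\zeta_i$. If no $B_j$ occurs, then $\mu_J\le Ce_J$. By the Cauchy–Schwarz inequality,
$$\mathbb E\mu_J\le Ce_J+C\sum_{j\le J}e_j\,\mathbb P(B_j)^{1/2}\le C\varepsilon .$$

*Final selection.* Score the kept cells again with $r_J$ fresh replications. By (7), the best of the resulting points $\mathbf x_Q$ has expected value at most $C\varepsilon$.

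In round $i=0,1,\dots$, sample each remaining point $1+\lfloor(3/2)^i\sigma^2/\varepsilon^2\rfloor$ times and keep the better half, rounded up. Output the last remaining point. By (6), round $i$ loses at most $3\varepsilon(2/3)^{i/2}$ in expectation. The rounds together cost at most $CK_J(1+\sigma^2/\varepsilon^2)$.

The error is thus at most $C\varepsilon$, and the total cost is at most
$$C\sum_{j\le J}e_j^{-D}\big(1+(J-j+1)\sigma^2e_j^{-2}\big).$$
This has the order stated in (i) when $D>0$ and in (ii) when $D=0$. ∎

## 5 Proofs of the Lower Bounds

### 5.1 Preliminaries

The noise is now $\mathcal N(0,\sigma^2)$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

The objectives below satisfy Assumptions 1–3 with constants that depend only on the dimension and the orders. A common multiple of them lies in $\mathcal F$ when $\min\{M,L\}\ge\kappa_0\tilde M$. We suppress this multiple, which changes only constants.

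We use two facts about Hölder norms of an order $b>0$.

* **(H1)** If $\phi\in C^b$ is fixed and compactly supported, then $h^b\phi((\cdot-\mathbf z)/h)$ is bounded in $C^b$ uniformly in $h\le1$.
* **(H2)** Suppose that $\phi(\mathbf z)=0$, that $\phi$ is smooth elsewhere, and that its derivatives of each order $0\le i\le\lceil b\rceil$ are bounded by $C|\mathbf x-\mathbf z|^{b-i}$. Then $\|\phi\|_{C^b}\le C'$ on $\mathcal X$.

Fact (H1) follows by scaling. For (H2), apply the mean value theorem when $|\mathbf x-\mathbf x'|\le|\mathbf x-\mathbf z|/2$, and otherwise bound the derivatives at the two points separately.

**Lemma 4.** *Suppose that two functions in $\mathcal F$ differ by at most $\eta$ everywhere, and that every point has optimality gap at least $\Delta$ for one of them. Then $N(\varepsilon,\sigma)\ge\sigma^2/\eta^2$ for $\varepsilon<\Delta/4$.*

*Proof.* If $n\le\sigma^2/\eta^2$, the Kullback–Leibler divergence between the two laws of the history is at most $n\eta^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two errors therefore sum to at least $\Delta/2$. ∎

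### 5.2 The variance-dependent term in case (iii)

Put $p_0=\min\{p,2k-2\}$. In both branches of (2), $p_0$ is even, $p_0\ge k$, and $q=2k-1-p_0$. For small $\delta>0$, define
$$V_\pm(t)=\int_{\pm\delta}^t(t-z)^q(z^2-\delta^2)^{p_0-k}\,dz.$$
These polynomials are homogeneous of degree $p_0$ in $(t,\delta)$ and have degree $p_0$ in $t$. Since $q$ is odd and $p_0-k$ is even, $V_\pm$ is positive except at $\pm\delta$. There it vanishes to order exactly $q+1+p_0-k=k$. Rescaling to $\delta=1$ shows that
$$V_\pm(t)\asymp|t\mp\delta|^k(|t|+\delta)^{p_0-k}.\tag{8}$$
The difference $V_--V_+$ is the same integral taken over $[-\delta,\delta]$, so its degree in $t$ is at most $q$. Define
$$P_\pm=\begin{cases}V_\pm,&\beta<2k,\\ \delta^{p-p_0}V_\pm+(t^2-\delta^2)^k,&\beta\ge2k.\end{cases}$$
Then, on $[-1,1]$ and with coefficients $a_j$ independent of $\delta$,
$$c|t\mp\delta|^p\le P_\pm(t)\le C|t\mp\delta|^k,\qquad P_+-P_-=\sum_{j\le q}a_j\delta^{p-j}t^j.\tag{9}$$

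Only the lower bound in the second branch needs further argument, and by symmetry we treat $P_+$. If $|t+\delta|\ge\delta$, then $|t-\delta|\le3|t+\delta|$, so $(t^2-\delta^2)^k\ge c|t-\delta|^{2k}\ge c|t-\delta|^p$. If $|t+\delta|<\delta$, then $\delta<|t-\delta|<3\delta$, and (8) gives $\delta^{p-p_0}V_+\ge c\delta^p$.

Define $h$ by $h^{s-q}=\delta^{p-q}$. Since $s>p$, we have $4\delta\le h\le1$ for small $\delta$. Put
$$f_-=P_-,\qquad f_+=P_-+\chi(t/h)(P_+-P_-).$$
For $j\le q$ we have $\delta^{p-j}h^j\le\delta^{p-q}h^q=h^s$. By (9) and (H1), both functions are bounded in $C^s$, and $|f_+-f_-|\le Ch^s$.

On $|t|\le h/2$ we have $f_+=P_+$. Elsewhere $f_+(t)$ is a convex combination of $P_+(t)$ and $P_-(t)$, and $|t-\delta|\asymp|t+\delta|$. Thus $f_\pm$ satisfy the envelopes in (9).

Since $\alpha\le k\le p\le\beta$, the objectives $f_\pm(x_1)+\sum_{i\ge2}x_i^k$ belong to $\mathcal F$. Every point has gap at least $c\delta^p$ for one of them. Taking $\delta^p=C\varepsilon$ in Lemma 4 gives
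$$N(\varepsilon,\sigma)\ge c\sigma^2h^{-2s}\ge c\sigma^2\varepsilon^{-1/\rho}.\qquad∎$$

### 5.3 Case (ii) and the variance-independent term in case (iii)

We apply the first-hitting-time idea of Du and Hong (2025, 2026) to a smooth family. Put $(b,\lambda)=(\beta,1)$ in case (ii) and $(b,\lambda)=(k,s+1)$ in case (iii).

Let $\omega_0,\omega_1,\dots$ be independent uniform signs. Starting from $z_0=0$ and $R_0=1$, define
$$\delta_j=R_j^\lambda/8,\qquad z_{j+1}=z_j+\omega_j\delta_j,\qquad R_{j+1}=\delta_j/2,\qquad I_j=[z_j-R_j,z_j+R_j].$$
The two possible positions of $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. Put $f_0(t)=|t|^b$ and
$$f_{j+1}(t)=f_j(t)+\chi\Big(\frac{t-z_j}{R_j}\Big)\big(|t-z_{j+1}|^b-|t-z_j|^b\big).$$
By induction, $f_j=|t-z_j|^b$ on $I_j$. For $J\ge j$, we also have $f_J=f_j$ outside $I_j$ and $|z_J-z_j|\le R_j/4$.

*Membership in $\mathcal F$.* On $I_j\setminus I_{j+1}$ with $j<J$, the value $f_J(t)$ is a convex combination of $|t-z_{j+1}|^b$ and $|t-z_j|^b$, and $|t-z_{j+1}|\asymp|t-z_J|$. Where the cutoff is not locally equal to $1$, all three distances are of order $R_j$. Hence
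$$f_J(t)\asymp|t-z_J|^b,\qquad|f_J^{(i)}(t)|\le C|t-z_J|^{b-i}\quad(i\le\lceil b\rceil,\ t\ne z_J),$$
uniformly in $J$ and the signs.

In case (ii), (H2) bounds the $C^\beta$ norm and hence the $C^s$ norm. In case (iii), $b$ is even, so the $j$th increment is a cutoff times a polynomial. By (H1), its $C^s$ norm is at most $C\delta_jR_j^{-s}\le CR_j$, which is summable. In both cases $f_J(x_1)+\sum_{i\ge2}|x_i|^b\in\mathcal F$.

*Progress of an algorithm.* Condition on the seed and the noise, and count the output as point $n+1$. Let $H_t$ be the largest $j\le J$ such that one of the first $t$ points has its first coordinate in $I_j$, with $H_0=0$.

For $j<J$, observations outside $I_{j+1}$ depend only on $\omega_0,\dots,\omega_j$. These signs therefore determine the event $\{H_t=j\}$ and, on that event, the next point. Given these signs, $I_{j+1+i}$ is uniform over $2^i$ disjoint positions. Consequently
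$$\mathbb E[H_{t+1}-H_t]\le\sum_{i\ge0}2^{-i}=2.$$

Take $J=4(n+1)$. By Markov's inequality, the first coordinate of the output misses $I_J$ with probability at least $1/2$. Some choice of signs thus gives error at least $cR_J^b$.

In case (ii), $R_J=16^{-J}$, so $N(\varepsilon,\sigma)\ge c\log(1/\varepsilon)$. In case (iii), $R_J\ge\exp(-e^{CJ})$, so $N(\varepsilon,\sigma)\ge c\log\log(1/\varepsilon)$.

*The variance-dependent term in case (ii).* Take two versions of $f_{j+1}$ that differ only in $\omega_j$. They differ by at most $CR_j^\beta$, and their minimizers are $R_j/4$ apart. Choose the largest $j$ with $R_j^\beta\ge C'\varepsilon$, where $C'$ is a large constant. Lemma 4 gives $N(\varepsilon,\sigma)\ge c\sigma^2\varepsilon^{-2}$. ∎

### 5.4 Case (i)

We use a smooth version of the plateau construction of Locatelli and Carpentier (2018) and Du and Hong (2026). For small $\eta$, put $h=\eta^{1/m}$ and $R=\eta^{1/\beta}\ge h$. Choose $K\ge c(R/h)^d=c\eta^{-D}$ points $\mathbf z$ with $|\mathbf z|\le R$ whose open Euclidean balls $B_{\mathbf z}$ of radius $h$ are disjoint. We may assume $K\ge12$. Define
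$$\bar y(\mathbf x)=\eta+\Big(1-\chi\Big(\frac{|\mathbf x|}{4R}\Big)\Big)|\mathbf x|^\beta,\qquad y_{\mathbf z}(\mathbf x)=\bar y(\mathbf x)+\chi\Big(\frac{|\mathbf x-\mathbf z|}{h}\Big)\big(|\mathbf x-\mathbf z|^m-\eta\big).$$
By (H1) and (H2), $y_{\mathbf z}$ is bounded in $C^m$. It is comparable to $|\mathbf x-\mathbf z|^m$ inside $B_{\mathbf z}$ and to $\eta+|\mathbf x-\mathbf z|^\beta$ outside. Thus $y_{\mathbf z}\in\mathcal F$, and its gap outside $B_{\mathbf z}$ is at least $\eta$.

Run the algorithm on $\bar y$. If $n+1\le K/2$, some ball is avoided by all sampled points and the output with probability at least $1/2$. The same holds under the corresponding $y_{\mathbf z}$, because the two runs agree until that ball is entered.

Suppose instead that $n\le K\sigma^2/(12\eta^2)$. Under $\bar y$, some ball receives at most $3n/K$ samples in expectation and contains the output with probability at most $3/K\le1/4$. The divergence from the run on $\bar y$ to the run on the corresponding $y_{\mathbf z}$ is at most $3n\eta^2/(2K\sigma^2)\le1/8$. By Pinsker's inequality, the output under $y_{\mathbf z}$ misses $B_{\mathbf z}$ with probability at least $1/2$.

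In either situation the error is at least $\eta/2$. Taking $\eta=C\varepsilon$ completes the proof of Theorem 1. ∎

### 5.5 Proof of Theorem 3

This is a constrained-risk argument of the type used by Brown and Low (1996). For a small constant $\tau>0$, put $h^{2s'}=\tau\log n/n$ and $\delta^3=h^{s'-1}$. Then $\delta/h\to0$ and $\delta^4=(\tau\log n/n)^{\rho_0}$. Define
$$f(t)=t^4-4\delta^3t,\qquad g(t)=f(t)+4\delta^3t\,\chi(t/h),$$
and extend both to $\mathcal X$ by setting $t=x_1$ and adding $\sum_{i\ge2}x_i^4$.

The identity $f(t)-f(\delta)=(t-\delta)^2(t^2+2\delta t+3\delta^2)$ shows that $f\in\mathcal F(s,2,4)$. For large $n$ we have $g(t)\asymp t^4$, and (H1) bounds $g$ in $C^{s'}$. Hence $g\in\mathcal F(s',4,4)$. Moreover, $|f-g|\le4h^{s'}$.

Let $B=\{\hat x_1>\delta/2\}$. The hypothesis gives $\mathbb P_g(B)=O(n^{-\rho_0-a}\delta^{-4})$, which is at most $n^{-a}$ for large $n$. By the data-processing inequality,
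$$\mathbb P_f(B)\,a\log n-\log2\le\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_g)\le C\tau\sigma^{-2}\log n.$$
If $\tau$ is small enough in terms of $a$ and $\sigma$, then $\mathbb P_f(B)\le1/2$ for large $n$. Outside $B$ the gap under $f$ is at least $c\delta^4$, which proves the theorem. ∎
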